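# SHARP REGRET INFLATION OF WASSERSTEIN BARYCENTER FORECASTS UNDER PROPER SCORING RULES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wasserstein barycenters are used to aggregate probabilistic forecasts in the hope that the aggregate scores at least as well as the average forecaster. This is true on the real line under the continuous ranked probability score. We prove that in dimension $d\ge2$ it fails by an unbounded factor. Consider any real-valued proper scoring rule that is continuous in the forecast probabilities and assesses more than the mean. We construct forecasts with at most $n$ atoms such that all forecasters but one report the truth, yet the regret of their barycenter is at least $cn$ times that of the mistaken forecaster. In the plane the factor is $cn/\log^2 n$. The constant $c$ does not depend on the scoring rule. The linear growth is optimal: on a bounded domain, the Matérn-3/2 kernel score loses at most a factor $O(n)$ for any two forecasts and any truth. For continuous strictly proper scoring rules, unbounded inflation also occurs among smooth positive densities on a ball.

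Keywords: forecast aggregation, Wasserstein barycenter, proper scoring rule, wisdom of crowds, maximum mean discrepancy

## 1. INTRODUCTION

A decision maker who receives several probabilistic forecasts of the same random vector usually has to merge them into one. Mixing the forecasts averages their probabilities. The Wasserstein barycenter instead averages their locations, and so tends to retain their shapes. Throughout, outcomes lie in a non-empty open convex set $\mathcal Y\subseteq\mathbb R^d$.

**Definition 1.1** ($\mathcal W_2$-barycenter [1]). *Let $\mathcal W_2(\mu,\nu)^2$ be the minimum of $\int\|x-y\|^2\,\pi(\mathrm dx,\mathrm dy)$ over the couplings $\pi$ of $\mu$ and $\nu$. A barycenter of $\nu_1,\dots,\nu_K$, with positive weights $w_k$ summing to one, is a minimizer of $\beta\mapsto\sum_k w_k\mathcal W_2(\beta,\nu_k)^2$.*

Our starting point is the work of Chen, Neufeld, and Xiang [9]. They give a stochastic version of the fixed-point scheme of Álvarez-Esteban et al. [3], and prove that it converges to the barycenter when the fixed-point is unique. Their motivating application is forecast aggregation, where the barycenter is meant to harness the "wisdom of crowds". We ask whether it does so once it has been computed exactly. Forecast quality is measured in the standard way.

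**Definition 1.2** (Proper scoring rule and regret [12, 24]). *A scoring rule assigns a loss $S(\nu,y)$ to the forecast $\nu$ and the outcome $y$. The regret of $\nu$ under the truth $\mu$ is*

$$D(\nu,\mu):=\int \big(S(\nu,y)-S(\mu,y)\big)\,\mu(\mathrm dy).$$

*The rule is proper if $D\ge0$, and strictly proper if moreover $D(\nu,\mu)=0$ only for $\nu=\mu$.*

An aggregate $\beta$ harnesses the wisdom of crowds if it does no worse than the average forecaster [14, 16], that is,

$$D(\beta,\mu)\le\sum_{k=1}^K w_kD(\nu_k,\mu)\qquad\text{for every truth }\mu.\tag{1.1}$$

For $d=1$ the barycenter averages quantile functions. The continuous ranked probability score is convex in the quantile function, so (1.1) holds for it.

For $d\ge2$ we test a much weaker property. We allow any scoring rule and any multiplicative constant, and we compare with the worst forecaster. We even let forecasters of total weight $1-w$ report the truth.

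**Definition 1.3** (Regret inflation). *For $w\in(0,1)$ and $n\in\mathbb N$, let $\kappa_n(S,w)$ be the least $C\ge0$ such that*

$$D(\beta,\mu)\le C\,D(\nu,\mu)\tag{1.2}$$

*whenever $\mu,\nu$ have the same support of at most $n$ points and have a unique barycenter $\beta$ for the weights $(1-w,w)$. If there is no such $C$, set $\kappa_n(S,w):=\infty$.*

The choice $w=1/K$ describes $K$ equally weighted forecasters of whom only one is mistaken. Our results are the following.

(i) We prove a dichotomy for $d\ge2$ (Theorem 3.6). Under a mild regularity assumption, either $S$ assesses only the mean of a forecast and $\kappa_n\le1$, or, for all large $n$,

$$\kappa_n(S,w)\ge c_w\,n\quad(d\ge3),\qquad\qquad \kappa_n(S,w)\ge c_w\,n/\log^2n\quad(d=2).$$

Here $c_w>0$ depends only on $w$. No invariance, kernel structure, or differentiability of $S$ is assumed.

(ii) We show that linear growth is attained on bounded domains (Theorem 4.5). Under the Matérn-3/2 kernel score, (1.1) holds up to a factor $O(n)$ for any two forecasts with at most $n$ atoms. The best achievable inflation is therefore of order $n$ for $d\ge3$, and of order $n$ up to logarithms for $d=2$.

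(iii) For continuous strictly proper rules, the barycenter is worse than every forecaster by any prescribed factor on an open set of instances. This set includes smooth positive densities on a ball, which are admissible inputs in [9] (Corollary 3.7).

The lower bound rests on a mismatch between two ways of adding errors. Regret is quadratic for small errors, so $N$ local errors with suitable signs cost at most about $N$ times as much as one. We arrange atoms of small mass into two cheap transport networks, which lead all $N$ errors through a single bottleneck. There they add linearly, and the barycenter acquires one error that costs about $N^2$.

### 1.1. Literature review

*Aggregation and evaluation of forecasts.* Lichtendahl, Grushka-Cockayne, and Winkler [16] compared quantile averaging with mixing on the line; see also [4]. Multivariate barycenters of ensemble forecasts have been studied empirically in [15]. The scoring rules that elicit a mean go back to Savage [20].

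*Convexity along Wasserstein geodesics.* The closest earlier result is due to Cavagnari, Savaré, and Sodini [8]: for $d\ge2$, continuous displacement convex functionals are convex along all couplings. Such functionals are monotone in the convex order [10]. These facts already exclude the exact inequality (1.1) for continuous strictly proper rules, since a point mass at the mean of $\mu$ would score as well as $\mu$. They rely on exact convexity and do not apply to (1.2). Displacement semiconvexity of maximum mean discrepancies, whose squares are the regrets of kernel scores, is studied in [5]. Other properties that barycenters preserve on the line but not in the plane appear in [13, 25].

*Techniques.* Our use of random signs is the classical argument that $\ell_1^N$ is far from a Hilbert space. See [18] for a related incompatibility between planar transport and Hilbertian geometry. The upper bound localizes, scale by scale, the comparison of Wasserstein and Zolotarev distances [6]. It uses Minty's parametrization [17] and Whitney's extension method [22], with a counting argument of the kind used in [7, 11].

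### 1.2. Organization

Section 2 fixes notation and collects elementary facts. Section 3 proves the lower bound. Section 4 proves the upper bound for a concrete scoring rule.

## 2. NOTATIONS AND PRELIMINARIES

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, and $e_1$ is the first coordinate vector. We write $\langle f,\omega\rangle:=\int f\,\mathrm d\omega$. The finitely supported probability measures on $\mathcal Y$ form the set $\mathcal P_{\mathrm f}(\mathcal Y)$. For a finite set $Z$, we identify $\mathbb R^Z$ with the signed measures on $Z$. Second differences are denoted by

$$\Delta_{x,h}:=\delta_{x-h}-2\delta_x+\delta_{x+h}.$$

### 2.2. Proper scoring rules

**Assumption 2.1** (Scoring rule). *The rule $S:\mathcal P_{\mathrm f}(\mathcal Y)\times\mathcal Y\to\mathbb R$ is proper and Borel in the outcome. For each $y\in\mathcal Y$ and each finite $Z\subset\mathcal Y$, the function $S(\cdot,y)$ is continuous on the simplex of probability measures on $Z$.*

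The energy score, the variogram score, and all kernel scores with a real-valued Borel kernel satisfy this assumption.

We call $S$ a *mean score* if $S(\nu,\cdot)-S(\nu',\cdot)$ is affine for all $\nu,\nu'$. An example is the squared distance from $y$ to the mean of $\nu$. Since

$$D(\nu,\mu)+D(\mu,\nu)=\langle S(\nu,\cdot)-S(\mu,\cdot),\,\mu-\nu\rangle,$$

a mean score gives zero regret to every forecast with the correct mean. In particular, it is never strictly proper.

It is convenient to drop the normalization of measures. For non-zero finitely supported measures $p,p'\ge0$, set

$$f_p:=S\big(p/p(\mathcal Y),\cdot\big),\qquad H(p):=\langle f_p,p\rangle,\qquad D(p',p):=\langle f_{p'},p\rangle-H(p)\ge0 .$$

The function $H$ is a minimum of linear functions, so it is concave. Propriety gives $\langle f_{p'},p'-p\rangle\le H(p')-H(p)\le\langle f_p,p'-p\rangle$. With the assumed continuity, this yields

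$$H(p')-H(p)=\int_0^1\langle f_{p+s(p'-p)},\,p'-p\rangle\,\mathrm ds.\tag{2.1}$$

Thus $H$ is continuous on $[0,\infty)^Z\setminus\{0\}$, and is $\mathcal C^1$ on $(0,\infty)^Z$ with gradient $f_p|_Z$. Inequality (1.2) is unchanged when its three measures are multiplied by a common positive constant.

**Lemma 2.2** (Detecting non-affine functions). *Let $d\ge2$, let $t:\mathcal Y\to\mathbb R$ be Borel and not affine, let $Z_0$ be finite, and let $L\ge1$. There exist $x$ and $h\neq0$ such that $\langle t,\Delta_{x,h}\rangle\ne0$ and the closed ball of radius $L\|h\|$ around $x$ lies in $\mathcal Y$ and avoids $Z_0\setminus\{x\}$.*

*Proof of Lemma 2.2.* Suppose not. Then every point of $\mathcal Y\setminus Z_0$ has a ball around it on which $t$ is midpoint affine. By Sierpiński's theorem [21], the Borel function $t$ is affine on every segment in this ball, hence on the ball. Since $d\ge2$, the set $\mathcal Y\setminus Z_0$ is connected, so $t$ agrees there with a single affine function. For $x\in Z_0\cap\mathcal Y$ and small $h$ we have $2t(x)=t(x-h)+t(x+h)$, so the agreement extends to $x$. This is a contradiction. □

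### 2.3. Optimal transport and flows

For a measure $j$ on $\mathbb R^d\times\mathbb R^d$ and $s\in[0,1]$, let $j_s$ be its image under $(x,y)\mapsto(1-s)x+sy$. The barycenters of two measures with weights $(1-w,w)$ are exactly the measures $\pi_w$ with $\pi$ an optimal coupling. This follows by gluing couplings and using

$$(1-w)\|z-x\|^2+w\|z-y\|^2=w(1-w)\|x-y\|^2+\|z-(1-w)x-wy\|^2 .$$

A *flow* on a finite set $X$ is a measure $j\ge0$ on the off-diagonal pairs of $X$. Its *divergence* is $j_1-j_0$ and its *cost* is $\int\|x-y\|^2\,\mathrm dj$. It is *rigid on $X$* if every other flow on $X$ with the same divergence costs strictly more.

A *path* $\gamma=(x_0,\dots,x_m)$ has distinct vertices and is identified with the flow $\sum_i\delta_{(x_{i-1},x_i)}$. Erasing a loop lowers the cost, so a cheapest path is also cheapest among walks.

**Lemma 2.3** (Barycenters from rigid flows). *Let $j\neq0$ be rigid on $X$, let $p\ge0$ be a measure on $X$, and let $\epsilon>0$. After normalization, $p+\epsilon j_w$ is the unique barycenter of $p+\epsilon j_0$ and $p+\epsilon j_1$ with weights $(1-w,w)$.*

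*Proof of Lemma 2.3.* The off-diagonal part of any coupling is a flow with divergence $\epsilon(j_1-j_0)$, and it determines the coupling. Placing $p$ on the diagonal and adding $\epsilon j$ gives a coupling. By rigidity, it is the only optimal one. □

## 3. LOWER BOUND FOR PROPER SCORING RULES

Throughout this section $d\ge2$, and $w\in(0,1)$ is fixed. Section 3.1 builds the transport networks, without reference to a scoring rule. Section 3.2 turns them into a bound on regret.

### 3.1. Settings

**Setting 3.1** (Blocks, cells, and sites). *Let $d_*:=\min\{d,3\}$ and work in $\mathbb R^{d_*}\times\{0\}$. Omitted coordinates are zero. Let $L_0:=16$ and $L_i:=2L_{i-1}+12$. A block of level $i$ is a translate of $[0,L_i]^{d_*}$, and we describe its points relative to its lower corner.*

*For $i\ge1$ a block has $2^{d_*}$ children, which are blocks of level $i-1$. With $\ell:=L_{i-1}$, their lower corners have first coordinate in $\{0,\ell+12\}$, second coordinate in $\{4,\ell+8\}$, and, if $d_*=3$, third coordinate in $\{0,\ell+12\}$.*

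*Fix a top block of level $q\ge1$. Its $N:=2^{d_*q}$ descendants of level $0$ are called cells. A cell $c$ has the three sites $(4,8)$, $(8,8)$, $(12,8)$, which carry the measure $\sigma_c:=\Delta_{(8,8),4e_1}$. Finally, let $n_q:=(q+1)^2N$ if $d=2$ and $n_q:=N$ if $d\ge3$.*

The bottleneck will be a path that crosses one cell just below its sites.

**Definition 3.2** (Probes). *Fix a cell and $b\in(0,\frac18]$. A flat probe of depth $b$ is a path that runs monotonically along the segment from $(0,8-b)$ to $(16,8-b)$, in steps of length at most $b/8$.*

*Let $\gamma^\circ$ be the flat probe of depth $\frac18$ whose steps all have length $\frac1{64}$. For a site $z$ of the cell, the dented probe $\gamma^z$ is obtained from $\gamma^\circ$ by replacing all vertices $x$ with $|x_1-z_1|<\frac14$ by the single vertex $z$. Its depth is $\frac18$.*

*The output of a probe $\gamma$ is $\mathrm{out}(\gamma):=\gamma_w-\gamma_0$.*

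**Lemma 3.3** (Properties of probes). *Fix a cell $c$.*

*(i) Every probe $\gamma$ costs less than $\frac12$. It is the unique cheapest path between its endpoints in the set formed by its vertices and the sites of $c$.*

*(ii) There are finitely many pairs $(\gamma^l,\tilde\gamma^l)$ of probes, of equal depth within each pair, and numbers $\alpha_l$, all depending only on $w$, such that*

$$\sigma_c=\sum_l\alpha_l\big(\mathrm{out}(\gamma^l)-\mathrm{out}(\tilde\gamma^l)\big).\tag{3.1}$$

*Proof of Lemma 3.3.* A flat probe costs at most $\frac14$, and a dent adds at most $2(\frac1{16}+\frac1{64})$. This gives the cost bound. In particular, all steps of a cheapest path are shorter than $1$.

Suppose that a cheapest path has consecutive vertices $x,z,y$, where $z$ is a site that is not on $\gamma$. Then $x$ and $y$ lie on the flat part of $\gamma$ below $z$. Following $\gamma$ from $x$ to $y$ costs at most

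$$b|x_1-z_1|+b|y_1-z_1|<\|x-z\|^2+\|y-z\|^2,$$

a contradiction. So only vertices of $\gamma$ are used. The steps of $\gamma$ point to the right with slopes in $[-\frac12,\frac12]$, so any two have a positive inner product. A step between non-consecutive vertices therefore costs strictly more than following $\gamma$. This proves (i).

For (ii), let $\mathcal A$ be the linear span of the differences of outputs of probes of equal depth. Fix a depth $b$, and let $a=4/m$ with an integer $m$ so large that $a/(w(1-w))\le b/8$. Given $x\in[3,13]\times\{8-b\}$, take a flat probe with consecutive vertices

$$x-\tfrac a{1-w}e_1,\qquad x,\qquad x+\tfrac awe_1 .$$

Deleting $x$ gives another flat probe. The points at fraction $w$ of the two old steps are $x-ae_1$ and $x+ae_1$, and the point at fraction $w$ of the new step is $x$. Hence the two outputs differ by $\Delta_{x,ae_1}$. The identity

$$\Delta_{x,4e_1}=\sum_{|i|<m}(m-|i|)\,\Delta_{x+iae_1,\,ae_1}$$

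now shows that $\mathcal A$ contains the translate of $\sigma_c$ by $(s,-b)$ whenever $|s|\le\frac14$ and $0<b\le\frac18$.

Next, $\mathrm{out}(\gamma^z)-\mathrm{out}(\gamma^\circ)=\xi*\delta_z-\delta_z$, where the signed measure $\xi$ does not depend on $z$. It is supported on finitely many points $(s,-b)$ with $|s|\le\frac14$ and $b\in\{\frac18,\frac w8,\frac{1-w}8\}$. Summing over the three sites with coefficients $1,-2,1$ gives $\xi*\sigma_c-\sigma_c\in\mathcal A$. Since $\xi*\sigma_c\in\mathcal A$ by the previous paragraph, $\sigma_c\in\mathcal A$. □

**Proposition 3.4** (Focusing all errors on one cell). *In Setting 3.1, let $Z$ be a finite set that contains all sites and whose other points are at distance at least $2$ from the top block. Fix a cell $c^*$ and signs $s_c=\pm1$, and let*

$$\tau:=\sum_{c\ne c^*}s_c\sigma_c .$$

*Let $(\gamma,\tilde\gamma)$ be one of the pairs in (3.1) for $c^*$. Then there are flows $j,\tilde\jmath$ with divergence $\tau$, rigid on sets $X,\tilde X\supseteq Z$ respectively, such that*

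$$(j_w-j_0)-(\tilde\jmath_w-\tilde\jmath_0)=2(N-1)\big(\mathrm{out}(\gamma)-\mathrm{out}(\tilde\gamma)\big).\tag{3.2}$$

*The sets $X\setminus Z$ and $\tilde X\setminus Z$ lie within distance $1$ of the top block and have at most $A_wn_q$ points, where $A_w$ depends only on $w$.*

*Proof of Proposition 3.4.* Call the sites with $\tau<0$ sources and those with $\tau>0$ sinks. Let $a$ and $a'$ be the common first and last vertices of the two probes.

*Step 1: two separated networks.* We give each block a red frame and a blue frame. In a cell, these are the polygonal lines

$$\text{red: }(0,0)\to(0,16)\to(12,16),\qquad\text{blue: }(16,16)\to(16,0)\to(4,0),$$

together with a red segment from $(x_1,16)$ to each source $(x_1,8)$, and a blue segment from $(x_1,0)$ to each sink $(x_1,8)$. In a block of level $i\ge1$, with $L=L_i$ and $\ell=L_{i-1}$, the frames are

$$\text{red: }(0,0)\to(0,L)\to(\ell+12,L)\to(\ell+12,4),$$
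$$\text{blue: }(L,L)\to(L,0)\to(\ell,0)\to(\ell,L-4).$$

If $d_*=3$ and $i\ge1$, take two copies of each line, at heights $0$ and $\ell+12$. Join the red copies by a segment above $(0,0)$ and the blue copies by a segment above $(L,L)$.

Each frame is connected and has length $O(2^i)$. Call the corners $(0,0)$ and $(L_i,L_i)$ the red and blue ports of a block. A frame contains the port of its color of its own block and of every child.

We need two geometric facts.

(a) *Red and blue points are at distance at least $4$.* We show by induction that this holds inside every block, and that red points there have $x_1\le L_i-4$ while blue points have $x_1\ge4$. This is clear for cells. Distinct children are at least $4$ apart. In the projection on the first two coordinates, a new red frame consists of pieces of the lines through the left sides of the children and of a line at least $4$ above all children. It is therefore at least $4$ from their blue points. The same holds for the new blue frame with right and below in place of left and above. The listed coordinates show that the two new frames are at least $4$ apart and satisfy the bounds on $x_1$.

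(b) *In the coordinates of $c^*$, a red point at distance less than $4$ from the strip $[0,16]\times[7,8]$ has $x_1=0$, and such a blue point has $x_1=16$.* This holds for the frames of $c^*$, which has no sources or sinks. Blocks that are neither $c^*$ nor its ancestors are at distance at least $4$. In projection, so are the segments of ancestral frames that are parallel to the first axis. The remaining red segments of ancestral frames have $x_1=0$ or $|x_1|\ge28$, and the blue ones have $x_1=16$ or $|x_1-16|\ge28$.

*Step 2: discretization.* Let $\eta_i:=1/(20(q+1))$ if $d=2$, and $\eta_i:=2^{-i/2}/80$ if $d\ge3$. Then $\sum_{i=0}^q\eta_i\le\frac1{20}$. Subdivide each frame of level $i$ into $O(4^i/\eta_i)$ segments whose squared lengths sum to at most $\eta_i$. Include among its vertices its corners, junctions and endpoints, and the ports of its color of the children. In $c^*$, also include $a$ and $a'$. Let $R$ and $B$ be the sets of red and blue vertices. Their total size is

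$$O\Big(\sum_{i=0}^q2^{d_*(q-i)}4^i/\eta_i\Big)=O(n_q).$$

From any source we can reach $a$ within $R$ by going up to the top frame and down again, using at most two frames of each level. This costs at most $\frac1{10}$. The same bound holds from $a'$ to any sink within $B$.

Keep the sources, the sinks, $a$, and $a'$ fixed. Move every other point of $R$ by a small vector with negative first coordinate, and every other point of $B$ by a small vector with positive first coordinate. Take the displacements shorter than $\frac1{10}$, and so small that the paths above still cost less than $\frac14$.

For generic displacements, each source $z$ has a unique cheapest path $\pi^z$ to $a$ in $R$. Indeed, a cheapest path uses only steps whose original length is below $2$. The fixed points are at least $4$ apart, so each such step has a movable endpoint, and each movable point has at most one fixed neighbor. The costs of two different paths of this kind are then different polynomials in the movable points. They agree only on a null set. In the same way, each sink $z$ has a unique cheapest path $\pi^z$ from $a'$ in $B$.

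*Step 3: cheapest paths.* Let $Y$ consist of the vertices of $\gamma$ and the sites of $c^*$, and let $X:=Z\cup R\cup B\cup Y$. Consider a cheapest path in $X$ from a source $z$ to a sink $z'$. It costs less than $1$, so its steps are shorter than $1$. It cannot visit a point of $Z$ outside the top block, and by (a) it has no step between $R$ and $B$.

Suppose it has a step between $x\in R\setminus\{a\}$ and $y\in Y\setminus\{a\}$. By (b) and the choice of displacements, $x_1<0<y_1<1$. Thus $y=a+y_1e_1$, and

$$\|x-y\|^2=\|x-a\|^2+\|a-y\|^2-2x_1y_1>\|x-a\|^2+\|a-y\|^2 ,$$

which is impossible. Steps between $B\setminus\{a'\}$ and $Y\setminus\{a'\}$ are excluded in the same way. So the path runs in $R$ until $a$, in $Y$ until $a'$, and then in $B$. By Step 2 and Lemma 3.3(i), it is the concatenation of $\pi^z$, $\gamma$, and $\pi^{z'}$.

*Step 4: the flows.* The positive and negative parts of $\tau$ both have mass $2(N-1)$. Hence

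$$j:=\sum_{z\text{ source or sink}}|\tau(\{z\})|\,\pi^z+2(N-1)\,\gamma$$

has divergence $\tau$. By flow decomposition [2, Section 3.5], any flow on $X$ with divergence $\tau$ is a non-negative combination of cycles and of paths from sources to sinks, with total weight $|\tau(\{z\})|$ on the paths having endpoint $z$. Delete the cycles and replace each path by the cheapest one. By Step 3, the result is always $j$, and any change strictly lowers the cost. So $j$ is rigid on $X$.

Define $\tilde X$ and $\tilde\jmath$ using $\tilde\gamma$, with the same $R$, $B$, and $\pi^z$. Then $j-\tilde\jmath=2(N-1)(\gamma-\tilde\gamma)$, which gives (3.2). □

### 3.2. Regret analysis

Let $S$ satisfy Assumption 2.1. The function $H$ need not have a Hessian, so we use an averaged one. Fix a finite set $Z\subset\mathcal Y$ and a smooth function $\chi\ge0$ with compact support in $(0,\infty)^Z$. For $\sigma\in\mathbb R^Z$ and any finitely supported signed measure $\omega$ on $\mathcal Y$, define

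$$\mathcal E(\sigma,\omega):=\int\partial_\sigma\chi(p)\,\langle f_p,\omega\rangle\,\mathrm dp .\tag{3.3}$$

The measure $\omega$ may charge points outside $Z$. This matters because a barycenter has atoms where its inputs have none.

**Proposition 3.5** (Linearization). *The bilinear form $\mathcal E$ is symmetric and positive semi-definite on $\mathbb R^Z\times\mathbb R^Z$. Moreover, let $j$ be rigid on a set $X$ with $Z\subseteq X\subset\mathcal Y$ and $|X|\le n$, and let its divergence $\tau$ belong to $\mathbb R^Z$. If $C:=\kappa_n(S,w)<\infty$, then*

$$\mathcal E(\sigma,j_w-j_0)^2\le C\,\mathcal E(\sigma,\sigma)\,\mathcal E(\tau,\tau)\qquad\forall\sigma\in\mathbb R^Z.\tag{3.4}$$

*Proof of Proposition 3.5.* For $\epsilon\ge0$ and $v$ in a small neighborhood of $0\in\mathbb R^Z$, let

$$\Psi_\epsilon(v):=\int\chi(p)H(p+v+\epsilon j_0)\,\mathrm dp=\int\chi(p-v)H(p+\epsilon j_0)\,\mathrm dp .$$

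The first expression shows that $\Psi_\epsilon$ is concave. The second shows that it is smooth and that $\Psi_\epsilon\to\Psi_0$ in $\mathcal C^2$ as $\epsilon\to0$. For $\omega\in\mathbb R^Z$ we have $\langle f_p,\omega\rangle=\partial_\omega H(p)$, so integration by parts gives $\mathcal E(\sigma,\omega)=-\partial_\sigma\partial_\omega\Psi_0(0)$. This proves the first claim.

For $p\in\operatorname{supp}\chi$, set

$$\mu:=p+\epsilon j_0,\qquad\nu:=p+\epsilon j_1=\mu+\epsilon\tau,\qquad\beta:=p+\epsilon j_w .$$

The measures $\mu$ and $\nu$ have the same support. By Lemma 2.3, $D(\beta,\mu)\le CD(\nu,\mu)$. Fix $s\in\mathbb R$. For small $\epsilon$, the measure $\mu+s\epsilon\sigma$ is non-negative for all such $p$, and

$$0\le D(\beta,\mu+s\epsilon\sigma)=D(\beta,\mu)+D(\mu,\mu+s\epsilon\sigma)+s\epsilon\langle f_\beta-f_\mu,\sigma\rangle .\tag{3.5}$$

We integrate against $\chi$. Taylor's formula gives

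$$\int\chi\,D(\nu,\mu)\,\mathrm dp=\Psi_\epsilon(\epsilon\tau)-\epsilon\,\partial_\tau\Psi_\epsilon(\epsilon\tau)-\Psi_\epsilon(0)=\tfrac{\epsilon^2}2\mathcal E(\tau,\tau)+o(\epsilon^2),$$

$$\int\chi\,D(\mu,\mu+s\epsilon\sigma)\,\mathrm dp=\Psi_\epsilon(0)+s\epsilon\,\partial_\sigma\Psi_\epsilon(0)-\Psi_\epsilon(s\epsilon\sigma)=\tfrac{s^2\epsilon^2}2\mathcal E(\sigma,\sigma)+o(\epsilon^2).$$

Integration by parts, (2.1), and uniform continuity on compact sets give

$$\int\chi\,\langle f_\beta-f_\mu,\sigma\rangle\,\mathrm dp=-\int\partial_\sigma\chi\,\big(H(p+\epsilon j_w)-H(p+\epsilon j_0)\big)\,\mathrm dp=-\epsilon\,\mathcal E(\sigma,j_w-j_0)+o(\epsilon).$$

Divide the integral of (3.5) by $\epsilon^2$ and let $\epsilon\to0$. We obtain

$$0\le\tfrac C2\mathcal E(\tau,\tau)+\tfrac{s^2}2\mathcal E(\sigma,\sigma)-s\,\mathcal E(\sigma,j_w-j_0)\qquad\forall s\in\mathbb R,$$

which implies (3.4). □

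**Theorem 3.6** (Dichotomy for regret inflation). *For every $w\in(0,1)$ there is $c_w>0$ with the following property. Let $d\ge2$ and let $S$ satisfy Assumption 2.1.*

*(i) If $S$ is a mean score, then $\kappa_n(S,w)\le1$ for all $n$.*

*(ii) Otherwise, and in particular if $S$ is strictly proper, then for all sufficiently large $n$,*

$$\kappa_n(S,w)\ge\begin{cases}c_w\,n/\log^2n,&d=2,\\ c_w\,n,&d\ge3.\end{cases}$$

*Proof of Theorem 3.6.* For (i), the function $g:=f_\beta-f_\nu$ is affine, so $\langle g,\beta\rangle=(1-w)\langle g,\mu\rangle+w\langle g,\nu\rangle$. Propriety gives $\langle g,\beta\rangle\le0\le\langle g,\nu\rangle$. Hence $D(\beta,\mu)-D(\nu,\mu)=\langle g,\mu\rangle\le0$.

For (ii), fix $\nu',\nu''\in\mathcal P_{\mathrm f}(\mathcal Y)$ such that $t:=f_{\nu'}-f_{\nu''}$ is not affine. Let $Z_0$ be the union of their supports, and let $q\ge1$.

*Step 1: placing the blocks.* Apply Lemma 2.2 with $L=L_q$ to obtain $x$ and $h$. Similarities preserve rigid flows and barycenters. We may therefore choose coordinates in which $h=4e_1$ and $x$ is the middle site of a cell $c_0$ of Setting 3.1. The ball of radius $4L_q$ around $x$ contains the $2$-neighborhood of the top block. Thus the union $Z$ of $Z_0$ and all sites satisfies the hypothesis of Proposition 3.4, and all points constructed there lie in $\mathcal Y$.

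The continuous function $p\mapsto\langle f_p,\sigma_{c_0}\rangle$ takes different values at $\nu'$ and $\nu''$. So it is not constant on $(0,\infty)^Z$, and its distributional gradient is not zero. We can therefore choose $\chi\ge0$ and $\sigma\in\mathbb R^Z$ with $\mathcal E(\sigma,\sigma_{c_0})\neq0$. By the Cauchy–Schwarz inequality, $\mathcal E(\sigma_{c_0},\sigma_{c_0})>0$.

*Step 2: choosing the bottleneck and the signs.* Let $c^*$ maximize $\mathcal E(\sigma_c,\sigma_c)$ over the cells, and let $E>0$ be the maximum. For independent uniform signs, the measure $\tau=\sum_{c\ne c^*}s_c\sigma_c$ satisfies $\mathbb E\,\mathcal E(\tau,\tau)=\sum_{c\ne c^*}\mathcal E(\sigma_c,\sigma_c)$. We can thus fix signs with

$$\mathcal E(\tau,\tau)\le(N-1)E .$$

*Step 3: comparing the errors.* Let $n\ge|Z_0|+(A_w+3)n_q$, and suppose that $C:=\kappa_n(S,w)$ is finite. For each pair in (3.1), apply (3.4) with $\sigma=\sigma_{c^*}$ to both flows of Proposition 3.4. By (3.2),

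$$2(N-1)\,\big|\mathcal E\big(\sigma_{c^*},\mathrm{out}(\gamma^l)-\mathrm{out}(\tilde\gamma^l)\big)\big|\le2\sqrt{C(N-1)}\;E .$$

Let $\Lambda_w:=\sum_l|\alpha_l|$. Summing with the coefficients in (3.1) gives $(N-1)E\le\Lambda_w\sqrt{C(N-1)}\,E$. Since $E>0$,

$$\kappa_n(S,w)\ge(N-1)/\Lambda_w^2 .\tag{3.6}$$

Finally, given a large $n\ge2|Z_0|$, take the largest $q$ with $(A_w+3)n_q\le n/2$. Since $n_{q+1}\le16n_q$, we have $n_q\ge n/(32(A_w+3))$. Also $q=O(\log n)$. The claim now follows from (3.6) and the definition of $n_q$. □

**Corollary 3.7** (Smooth forecasts). *Let $d\ge2$ and let $\mathcal Y$ be a ball. Let $S$ be a real-valued strictly proper rule for all probability measures on $\mathrm{cl}(\mathcal Y)$, jointly continuous in the forecast (for $\mathcal W_2$) and the outcome. For every $K\ge2$ and $C>0$, there is a non-empty open set of tuples $(\mu,\nu_1,\dots,\nu_K)$ for which every equally weighted barycenter $\beta$ of $\nu_1,\dots,\nu_K$ satisfies*

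$$D(\beta,\mu)>C\max_{1\le k\le K}D(\nu_k,\mu).\tag{3.7}$$

*This set contains tuples of measures with positive $\mathcal C^\infty$ densities on $\mathrm{cl}(\mathcal Y)$.*

*Proof of Corollary 3.7.* Theorem 3.6 with $w=1/K$ gives a tuple $(\mu,\mu,\dots,\mu,\nu)$ whose barycenter is unique and satisfies (3.7). Take any sequence of tuples converging to it. By compactness and the continuity of $\mathcal W_2$, any barycenters of these tuples converge to that unique barycenter. Since $D$ is jointly continuous, (3.7) holds eventually along the sequence. So it holds on a neighborhood. Smooth positive densities are dense, which gives the last claim. □

**Remark 3.8** (Scope of the lower bound). *The proof uses only pairs whose likelihood ratio is uniformly close to $1$. It concerns the ratio of regrets, and both regrets may be small.*

*Rules defined only for densities, or taking infinite values, are outside Assumption 2.1. The main such rule, the logarithmic score, already fails on the line. The barycenter $\beta$ of $\mu=\frac14(2\delta_0+\delta_1+\delta_2)$ and $\nu=\frac14(\delta_0+\delta_1+2\delta_2)$ has no atom at $1$, so $\mathrm{KL}(\mu|\nu)<\infty=\mathrm{KL}(\mu|\beta)$. Replace the three point masses by smooth positive densities converging to them. The first divergence stays bounded by data processing, while the second tends to infinity by lower semi-continuity.*

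## 4. A CONCRETE SCORING RULE WITH OPTIMAL INFLATION

We now show that the order $n$ in Theorem 3.6 cannot be raised. Section 4.2 bounds the difference between a barycenter and the corresponding mixture, for arbitrary inputs. The number of atoms enters only in Section 4.3.

### 4.1. Preliminaries on the Matérn score

**Setting 4.1** (Matérn-3/2 score). *Let $d\ge1$ and let $\mathcal Y$ be bounded, with diameter $r_0$. Let $M(x,y):=(1+\|x-y\|)e^{-\|x-y\|}$, and set*

$$\|\sigma\|_M^2:=\iint M\,\mathrm d\sigma\,\mathrm d\sigma,\qquad S_M(\nu,y):=\|\nu\|_M^2-2\int M(x,y)\,\nu(\mathrm dx).$$

*The regret of $S_M$ is $D_M(\nu,\mu)=\|\nu-\mu\|_M^2$. For a signed measure $\tau$ on $\mathcal Y$ of total mass zero, define the Zolotarev-type norm*

$$\zeta(\tau):=\sup\big\{\langle f,\tau\rangle:\ f\in\mathcal C^1(\mathbb R^d),\ \|\nabla f\|\le1,\ \|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{1/2}\ \forall x,y\big\}.$$

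*The constants implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $r_0$.*

The spectral density of $M$ is a positive multiple of $(1+\|\xi\|^2)^{-(d+3)/2}$ [19, Section 4.2]. Hence $S_M$ is strictly proper and satisfies Assumption 2.1.

Below, $r$ and $\ell$ range over the scales $r_0,r_0/2,r_0/4,\dots$. Let $\mathcal D_r$ be the grid of half-open cubes of side $r$ with corners in $r\mathbb Z^d$, and let $3Q$ be the closed concentric triple of a cube $Q$. Fix an integer $m>2+d/2$, and define the scaled Sobolev norm and its dual by

$$|g|_r^2:=\sum_{i=0}^mr^{2i-d}\|\nabla^ig\|_{\mathcal L^2(\mathbb R^d)}^2,\qquad\|\sigma\|_r:=\sup_{|g|_r\le1}\langle g,\sigma\rangle .$$

**Lemma 4.2** (Decomposition into scales). *For finite signed measures $\sigma$ and functions $g$ with $|g|_r<\infty$,*

$$\|\sigma\|_M^2\asymp\sum_rr^3\|\sigma\|_r^2,\tag{4.1}$$

$$\sum_{Q\in\mathcal D_\ell}\sup_{3Q}\|\nabla^ig\|^2\lesssim r^{-2i}|g|_r^2\qquad\text{for }\ell\ge r\text{ and }i=1,2.\tag{4.2}$$

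*Proof of Lemma 4.2.* Plancherel's theorem gives $\|\sigma\|_r^2\asymp r^d\int|\hat\sigma(\xi)|^2(1+r^2\|\xi\|^2)^{-m}\,\mathrm d\xi$. Since $2m>d+3$, summing geometric series gives

$$\sum_rr^{d+3}(1+r^2\|\xi\|^2)^{-m}\asymp(1+\|\xi\|^2)^{-(d+3)/2}.$$

This proves (4.1). For $\ell=r$, (4.2) is the Sobolev embedding on each cube, summed over the cubes. For $\ell>r$, bound the squared supremum on a large cube by the sum of the squared suprema on its subcubes of side $r$. □

### 4.2. Comparing the barycenter with the mixture

**Proposition 4.3** (Barycenter versus mixture). *In Setting 4.1, let $\beta$ be any barycenter of two probability measures $\nu_1,\nu_2$ on $\mathcal Y$ with weights $(1-w,w)$. Then*

$$\big\|\beta-(1-w)\nu_1-w\nu_2\big\|_M\lesssim w(1-w)\,\zeta(\nu_2-\nu_1).$$

*Proof of Proposition 4.3.* Write $\beta=\pi_w$ with $\pi$ an optimal coupling. Let $\omega:=\beta-(1-w)\nu_1-w\nu_2$ and $\tau:=\nu_2-\nu_1$. For $Q\in\mathcal D_r$, define the local transport cost

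$$c_Q:=r^{-2}\int_{E_Q}\|x-y\|^2\,\mathrm d\pi,\qquad E_Q:=\{(x,y)\in\operatorname{supp}\pi:\ x\in Q,\ \|x-y\|\le r\},$$

and let $U_r:=\big(\sum_{Q\in\mathcal D_r}c_Q^2\big)^{1/2}$.

*Step 1: local costs control $\omega$.* The absolute value of $g((1-w)x+wy)-(1-w)g(x)-wg(y)$ is at most

$$w(1-w)\min\Big\{\tfrac12\|x-y\|^2\sup_{[x,y]}\|\nabla^2g\|,\ \ 2\|x-y\|\sup_{[x,y]}\|\nabla g\|\Big\}.$$

Let $|g|_r\le1$. Use the first bound for pairs with $\|x-y\|\le r$, grouped by the cube of $\mathcal D_r$ that contains $x$. For each $\ell>r$, use the second bound for pairs with $\ell/2<\|x-y\|\le\ell$, grouped by the cubes $Q\in\mathcal D_\ell$. The integral of $\|x-y\|$ over such a group is at most $2\ell c_Q$. The Cauchy–Schwarz inequality and (4.2) give

$$r^{3/2}\|\omega\|_r\lesssim w(1-w)\sum_{\ell\ge r}(r/\ell)^{1/2}\,\ell^{3/2}U_\ell .$$

By Young's convolution inequality and (4.1),

$$\|\omega\|_M^2\lesssim w^2(1-w)^2\sum_rr^3U_r^2 .\tag{4.3}$$

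*Step 2: a potential that increases along the transport.* The support of $\pi$ lies in the subdifferential of a proper lower semi-continuous convex function $\varphi$ [23, Theorem 2.12]. Let

$$e(v):=\min_x\big\{\varphi(x)+\tfrac12\|v-x\|^2\big\},\qquad u(z):=2e(2z)-2\|z\|^2 .$$

The map $v\mapsto2\nabla e(v)-v$ is $1$-Lipschitz, and $\nabla e(x+y)=y$ whenever $y\in\partial\varphi(x)$ [17]. So $\nabla u$ is $4$-Lipschitz and $\nabla u(\frac{x+y}2)=2(y-x)$ on $\operatorname{supp}\pi$. Let $\lambda:=\|\nabla u\|/4$, which is $1$-Lipschitz. Estimating $\nabla u$ along the segment $[x,y]$ gives

$$u(y)-u(x)\ge\|x-y\|^2,\qquad\max\{\lambda(x),\lambda(y)\}\le\|x-y\|\qquad\forall(x,y)\in\operatorname{supp}\pi.\tag{4.4}$$

We also need a smooth substitute for $\max\{r,\lambda\}$. The regularized distance theorem [22, Chapter VI, Theorem 2] states that the distance $\delta$ to a closed set is comparable, off that set, to a smooth function whose $i$-th derivatives are $O(\delta^{1-i})$. The constants do not depend on the set. Apply it to the graph of $\lambda$ in $\mathbb R^{d+1}$, whose distance from $(z,0)$ lies in $[\lambda(z)/\sqrt2,\lambda(z)]$. After multiplying by a constant, we obtain a function $\tilde\lambda$ with $\lambda\lesssim\tilde\lambda\le\lambda$, smooth on $\{\lambda>0\}$, and with $\|\nabla^i\tilde\lambda\|\lesssim\lambda^{1-i}$ there for $i=1,2$.

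Fix a smooth $\vartheta$ with $\vartheta=1$ on $[0,1]$, $1\le\vartheta(s)\le s$ on $[1,2]$, and $\vartheta(s)=s$ for $s\ge2$. Then $\rho_r:=r\,\vartheta(\tilde\lambda/r)$ is smooth, equals $r$ where $\lambda\le r$, and satisfies

$$\max\{r,\lambda\}\lesssim\rho_r\le\max\{r,\lambda\},\qquad\|\nabla\rho_r\|\lesssim1,\qquad\|\nabla^2\rho_r\|\lesssim1/\rho_r .\tag{4.5}$$

*Step 3: the flux across level sets controls the local costs.* Fix a smooth non-decreasing $\theta$ with $\theta=0$ on $(-\infty,-\frac12]$, $\theta=1$ on $[\frac12,\infty)$, and $\theta'\ge1$ on $[-\frac14,\frac14]$. For $t\in\frac{r^2}2\mathbb Z$, let

$$\Phi_{r,t}:=\theta\Big(\frac{u-t}{\rho_r^2}\Big),\qquad J_{r,t}:=\langle\Phi_{r,t},\tau\rangle .$$

We claim that $\Phi_{r,t}(y)\ge\Phi_{r,t}(x)$ for all $(x,y)\in\operatorname{supp}\pi$. Put $L:=\|x-y\|$. If $L\le r$, then $\rho_r(x)=\rho_r(y)=r$, and the claim follows from (4.4). If $L>r$, then $\rho_r\le L$ at both points. In that case $\Phi_{r,t}(x)>0$ implies $u(x)-t>-L^2/2$. Hence $u(y)-t>L^2/2$ and $\Phi_{r,t}(y)=1$, which proves the claim.

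Consequently $\pi^{r,t}:=(\Phi_{r,t}(y)-\Phi_{r,t}(x))\,\pi$ is a non-negative measure of total mass $J_{r,t}$. Since $\sum_{i\in\mathbb Z}\theta'(s-i/2)\ge1$ for every $s$, (4.4) gives

$$c_Q\le\sum_t\pi^{r,t}(E_Q)\qquad\forall Q\in\mathcal D_r .$$

If $E_Q\ne\emptyset$, then $\|\nabla u\|\lesssim r$ on $3Q$, so $u$ oscillates by $O(r^2)$ there. The last sum therefore has $O(1)$ non-zero terms. For fixed $r$ the sets $E_Q$ are disjoint, so

$$U_r^2\lesssim\sum_t\sum_{Q\in\mathcal D_r}\pi^{r,t}(E_Q)^2\le\sum_tJ_{r,t}^2 .\tag{4.6}$$

*Step 4: summing over levels and scales.* Take a finitely supported family $(a_{r,t})$ with $\sum a_{r,t}^2\le1$, and let $F_r:=r^{3/2}\sum_ta_{r,t}\Phi_{r,t}$. The derivatives of $\Phi_{r,t}$ vanish unless $|u-t|\le\rho_r^2/2$. At any given point, this leaves $O(\rho_r^2/r^2)$ values of $t$. For these values, (4.5) and the bounds $\|\nabla u\|\lesssim\rho_r$ and $\|\nabla^2u\|\lesssim1$ give

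$$\|\nabla\Phi_{r,t}\|\lesssim\rho_r^{-1},\qquad\|\nabla^2\Phi_{r,t}\|\lesssim\rho_r^{-2}.$$

Here the gradients are locally Lipschitz, and second derivatives are taken almost everywhere. By the Cauchy–Schwarz inequality,

$$\|\nabla F_r\|\lesssim r^{1/2},\qquad\|\nabla^2F_r\|\lesssim r^{1/2}/\rho_r\lesssim r^{-1/2}.$$

Thus $f:=\sum_rF_r$ satisfies $\|\nabla f\|\lesssim1$ and

$$\|\nabla f(x)-\nabla f(y)\|\lesssim\sum_r\min\{r^{1/2},\,r^{-1/2}\|x-y\|\}\lesssim\|x-y\|^{1/2}.$$

It follows that $\sum_{r,t}a_{r,t}r^{3/2}J_{r,t}=\langle f,\tau\rangle\lesssim\zeta(\tau)$. Taking the supremum over $(a_{r,t})$ gives $\sum_{r,t}r^3J_{r,t}^2\lesssim\zeta(\tau)^2$. Together with (4.3) and (4.6), this proves the proposition. □

### 4.3. Forecasts with finitely many atoms

**Lemma 4.4** (Interpolation on $n$ points). *In Setting 4.1, if $\tau$ has total mass zero and is supported on a set $X\subset\mathcal Y$ of $n$ points, then $\zeta(\tau)\lesssim\sqrt n\,\|\tau\|_M$.*

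*Proof of Lemma 4.4.* Let $f$ be admissible in the definition of $\zeta$. By subtracting a constant, assume that $f$ vanishes at a point of $X$. For each $r$, take a smooth partition of unity $(\psi_Q)_{Q\in\mathcal D_r}$ with $\operatorname{supp}\psi_Q\subset3Q$ and $\|\nabla^i\psi_Q\|\lesssim r^{-i}$ for $i\le m$. Keep only the cubes for which $3Q$ meets $X$. For each of them choose $x_Q\in3Q\cap X$, and let $T_Q$ be the affine Taylor polynomial of $f$ at $x_Q$. Define

$$g_{r_0}:=\sum_{Q\in\mathcal D_{r_0}}\psi_QT_Q,\qquad g_r:=\sum_{(Q,Q')}\psi_Q\psi_{Q'}(T_Q-T_{Q'})\quad\text{for }r<r_0,$$

where $(Q,Q')$ ranges over the retained pairs in $\mathcal D_r\times\mathcal D_{2r}$ with $3Q\cap3Q'\ne\emptyset$. On $X$, the sum $\sum_{\ell\ge r}g_\ell$ telescopes to $\sum_{Q\in\mathcal D_r}\psi_QT_Q$. For small $r$ this equals $f$ on $X$.

We have $|g_{r_0}|_{r_0}\lesssim1$. For a pair at scale $r$, let $\delta_{Q,Q'}:=\|x_Q-x_{Q'}\|\lesssim r$. On $3Q$,

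$$\|\nabla(T_Q-T_{Q'})\|\le\delta_{Q,Q'}^{1/2},\qquad|T_Q-T_{Q'}|\lesssim r\,\delta_{Q,Q'}^{1/2}.$$

The terms of $g_r$ have supports with bounded overlap. Therefore

$$\sum_rr^{-3}|g_r|_r^2\lesssim1+\sum_{r<r_0}\sum_{(Q,Q')}\frac{\delta_{Q,Q'}}r .\tag{4.7}$$

To bound the right-hand side, order $X$ as $z^1,\dots,z^n$, each time choosing a remaining point that is farthest from those already chosen. Let $h_i$ be the distance from $z^i$ to its predecessors, with $h_1:=\infty$. The sequence $(h_i)$ is non-increasing.

Consider a pair with $\delta:=\delta_{Q,Q'}>0$. Every point of $X$ is within $\delta/4$ of the set $\{z^i:h_i>\delta/4\}$. Choose such points for $x_Q$ and for $x_{Q'}$. They are distinct and at most $3\delta/2$ apart. The later of the two, say $z^i$, thus satisfies $\delta/4<h_i\le3\delta/2$ and lies within $O(r)$ of $Q$. Charge the pair to the index $i$.

Each index $i\ge2$ is charged $O(1)$ times at each scale, and only at scales $r\gtrsim h_i$. Its total contribution to (4.7) is $\lesssim\sum_{r\gtrsim h_i}h_i/r\lesssim1$. So (4.7) is $O(n)$. By the Cauchy–Schwarz inequality and (4.1),

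$$\langle f,\tau\rangle\le\sum_r|g_r|_r\,\|\tau\|_r\lesssim\sqrt n\,\|\tau\|_M .\qquad\square$$

**Theorem 4.5** (Optimal inflation). *In Setting 4.1, there is a constant $C$, depending only on $d$ and the diameter of $\mathcal Y$, with the following property. Let $\nu_1,\nu_2$ be forecasts supported on at most $n$ points each, let $w\in(0,1)$, and let $\beta$ be any of their barycenters with weights $(1-w,w)$. Then, for every probability measure $\mu$ on $\mathcal Y$,*

$$D_M(\beta,\mu)\le Cn\,\big[(1-w)D_M(\nu_1,\mu)+wD_M(\nu_2,\mu)\big].\tag{4.8}$$

*In particular, $\kappa_n(S_M,w)\le Cwn$. For $d\ge3$ and fixed $w$, the inflation of $S_M$ is of exact order $n$, and no strictly proper rule satisfying Assumption 2.1 has inflation of smaller order.*

*Proof of Theorem 4.5.* Let $\bar\nu:=(1-w)\nu_1+w\nu_2$. Proposition 4.3 and Lemma 4.4 give

$$\|\beta-\bar\nu\|_M^2\lesssim n\,w^2(1-w)^2\|\nu_2-\nu_1\|_M^2 .$$

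The bracket in (4.8) equals $\|\bar\nu-\mu\|_M^2+w(1-w)\|\nu_2-\nu_1\|_M^2$. Since $D_M(\beta,\mu)\le2\|\beta-\bar\nu\|_M^2+2\|\bar\nu-\mu\|_M^2$, we obtain (4.8). Taking $\nu_1=\mu$ gives the bound on $\kappa_n$. The last claim follows from Theorem 3.6. □

**Remark 4.6** (Remaining gaps). *For $d=2$ the two bounds differ by a factor $\log^2n$. The lower bound applies to any number of forecasters, whereas the upper bound is proved for two distinct forecasts. We do not know whether any strictly proper rule has polynomial inflation for three or more distinct forecasts.*
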